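# Only Discrete Noises Have a History

Claude

*Autonomous unpublished manuscript*

## Abstract

Mayer's fundamental theorem characterizes the conditional independences implied by an independent family through the disjointness of *histories*. We determine how far it extends to *noises*, that is, to systems of $\sigma$-algebras that are independent over disjoint regions. An independence is called structural if it holds under every equivalent measure that keeps disjoint regions independent.

On a standard probability space, we prove that structural independence satisfies the composition axiom if and only if the noise is *discrete*, meaning that it comes from an independent family. Hence Brownian motion, the Poisson process and black noises have no history that characterizes structural independence and respects joins. This is true whether histories are sets or subspaces.

For Brownian motion the failure is as large as possible. Given a suitable variable $Z$, every pattern of unconditional independences that finitely many random variables can have occurs structurally.

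In contrast, the fundamental theorem does hold for a continuous-time Markov process on a standard space, when one quantifies over all equivalent Markov laws.

# 1 Introduction

This work asks whether the independent family in Mayer's theory of structural independence [1] can be replaced by a continuous source of randomness. The standard facts that we use are collected in Appendix A.

**In the following**, $(\Omega,\mathcal A,\mathbb P)$ is a standard probability space, that is, the completion of a Borel probability measure on a Polish space. All $\sigma$-algebras contain the nullsets. A *model* is a set $\triangle\ni\mathbb P$ of probability measures equivalent to $\mathbb P$. Structural independence in $\triangle$ is the relation

$$X\perp Y\mid Z\quad:\Leftrightarrow\quad \forall P\in\triangle:\ X\perp\!\!\!\perp_P Y\mid Z.$$

Mayer treats the model of all equivalent measures under which a family $(U_i)_{i\in I}$ is independent. He constructs a random subset $\mathcal H(X|Z)$ of $I$, the history, and proves

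$$X\perp Y\mid Z\ \Leftrightarrow\ \mathcal H(X|Z)\cap\mathcal H(Y|Z)\overset{\text{a.s.}}=\emptyset,\tag{1}$$

$$\mathcal H((X,Y)|Z)\overset{\text{a.s.}}=\mathcal H(X|Z)\cup\mathcal H(Y|Z).\tag{2}$$

These are Theorem 6.4.1 and Lemma 7.3 of [1]. Together they give the *composition* axiom, which ordinary independence lacks:

$$X\perp Y\mid Z\ \text{ and }\ X\perp W\mid Z\quad\Rightarrow\quad X\perp(Y,W)\mid Z.\tag{3}$$

Section 10.3 of [1] leaves the extension to continuous systems open. The most direct continuous analogue of an independent family is a process with independent increments, and there sets of times cannot serve as histories.

**Example 1.1**: Let $B$ be a Brownian motion on $[0,1]$, and consider all equivalent measures under which $B$ has independent increments. These change only the mean function (Section 7). So $B_1$ and $B_1-2B_{1/2}$ are structurally independent, although both depend on every time interval.

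The two variables are Wiener integrals of orthogonal functions, so one might hope to repair the theory by using subspaces in place of sets. We therefore allow a *history map* to take values in any ortholattice, and require only the analogues of (1) and (2).

We also allow any *noise*: a family of $\sigma$-algebras indexed by a Boolean algebra of regions, independent over disjoint regions. Its model $\triangle^\times$ consists of the equivalent measures that preserve this independence. A noise is *discrete* if its $\sigma$-algebras are generated by subfamilies of one independent family. The precise definitions are in Section 3.

Our main result says that, among noises, Mayer's hypothesis cannot be weakened.

**Theorem 1.2** (classification): For a noise with model $\triangle^\times$, the following are equivalent.

1. There is a history map.
2. Structural independence satisfies composition.
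3. The noise is discrete.

In particular, composition fails for the noise of every nondeterministic real Lévy process and for every nonclassical noise in the sense of Tsirelson.

For Brownian motion we determine exactly which patterns occur given a fixed $Z$. Write $X_J=(X_l)_{l\in J}$. Geiger, Paz and Pearl [5] characterized the possible relations $\{(J,K):X_J\perp\!\!\!\perp X_K\}$ by four axioms, recalled in Definition 6.1.

**Theorem 1.3** (all patterns occur): Consider the model of Example 1.1. Let $\mathcal R$ be a set of pairs of disjoint subsets of $\{1,\dots,k\}$. There are $X_1,\dots,X_k,Z$ such that, for all disjoint $J,K$,

$$X_J\perp X_K\mid Z\quad\Leftrightarrow\quad (J,K)\in\mathcal R,$$

if and only if $\mathcal R$ satisfies the Geiger–Paz–Pearl axioms. The $X_l$ can be taken finite-valued, and all variables can be taken to be functions of finitely many increments.

For instance, for every $k\ge3$ there are $k$ variables such that, given $Z$, any $k-1$ of them are mutually independent throughout the model, while all $k$ are not. So no higher-order form of composition survives. Neither does Theorem 7.7 of [1], which says that pairwise structural independence implies mutual independence.

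Continuous time alone is not the obstruction. For Markov processes, the case raised in [1, Section 10.3], the theory does extend.

**Theorem 1.4** (Markov processes): Let $M=(M_t)_{t\in I}$, $I\subseteq\mathbb R$, be a Markov process that generates $\mathcal A$. Let $\triangle$ consist of all equivalent measures under which $M$ is Markov, not necessarily time-homogeneous. Then the history, defined as in [1], exists as a random subset of $I$ and satisfies (1) and (2).

In Section 2, we discuss earlier work, and in Section 3 we give the definitions.

In Section 4, we prove Theorem 1.4 in a more general form, which also covers discrete noises.

In Sections 5 and 6, we construct the Poisson and Gaussian examples.

In Section 7, we find one of these examples inside every nondeterministic, stochastically continuous process with independent increments.

In Section 8, we prove the classification. Section 9 lists what remains.

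# 2 Related work

Histories and the fundamental theorem for finite product spaces are due to Garrabrant [2]. They were related to Bayesian networks in [3], and extended to arbitrary independent families by Mayer [1]. All three works prove composition. Boege [4] surveys conditions under which a single distribution satisfies it.

We use two ideas from [1]. Section 4 follows the plan of its completeness proof, and identity (5) below is a form of its Theorem 6.1.7. We replace the decomposition of densities into infinite products by geometric interpolation, which needs no independence. Lemma 6.5 builds on the observation in [1, Example 8.1] that Jacobians determine the conditional weights on finite fibers. We use this to prescribe the weights.

Noises go back to Feldman's factored probability spaces [7] and to the measure factorizations of Tsirelson and Vershik [8], who found black noises. See [9, 10] for the later theory. A noise is *classical* if it is generated by the square-integrable variables that are additive over regions. Tsirelson [9] proved that this is equivalent to being contained in a complete Boolean algebra of the same kind. Discrete noises are classical, and so are Brownian and Poisson noise. The boundary in Theorem 1.2 therefore runs through the classical noises. The passage from a multiplicative density to a process with independent increments, used in Lemma 8.2, is a standard method of that theory.

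The axioms in Theorem 1.3, and the reduction of their completeness to parity distributions, are from [5]. The formulation through connected sets is due to Matúš [6]. The new step is to realize parity in a way that survives every change of drift (Lemmas 6.3 and 6.5).

# 3 Histories and noises

We first recall the notions of [1]. Let $U=(U_i)_{i\in I}$ be a family of random elements. A *random index set* $J$ is given by events $\{i\in J\}$, $i\in I$, and $\overline J$ denotes its complement. Almost sure relations between random index sets are understood separately for each $i$. The $\sigma$-algebra $\sigma(U_J)$ is generated by the events $\{i\in J\}\cap E$ with $E\in\sigma(U_i)$.

**Definition 3.1** (generation, history): Fix a model. A $\sigma(Z)$-measurable random index set $J$ *generates $X$ given $Z$* if

$$\sigma(X)\subseteq\sigma(U_J,Z)\quad\text{and}\quad U_J\perp U_{\overline J}\mid Z.$$

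The history $\mathcal H(X|Z)$ is the almost surely smallest such $J$, if there is one.

Our negative results apply to a much wider notion. An ortholattice is a bounded lattice with an order-reversing involution $h\mapsto h^\perp$ that assigns complements. Examples are the random index sets modulo almost sure equality and the closed subspaces of a Hilbert space.

**Definition 3.2** (history map): A history map for a model assigns to each $Z$ an ortholattice, and to each $X$ an element $H(X|Z)$ of it, such that

$$X\perp Y\mid Z\Leftrightarrow H(Y|Z)\le H(X|Z)^\perp,\qquad H((X,Y)|Z)=H(X|Z)\vee H(Y|Z).$$

**Lemma 3.3**: A model with a history map satisfies composition.

*Proof*: If $H(Y|Z)$ and $H(W|Z)$ lie below $H(X|Z)^\perp$, so does their join. □

**Definition 3.4** (noise): A noise is a family $(\mathcal F_a)_{a\in\mathcal B}$ of sub-$\sigma$-algebras, indexed by a Boolean algebra $\mathcal B$, such that

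$$\mathcal F_1=\mathcal A,\qquad \mathcal F_{a\vee b}=\mathcal F_a\vee\mathcal F_b,\qquad \mathcal F_a\perp\!\!\!\perp_{\mathbb P}\mathcal F_{\bar a}.$$

Its model is

$$\triangle^\times=\{P\sim\mathbb P:\ \mathcal F_a\perp\!\!\!\perp_P\mathcal F_{\bar a}\text{ for all }a\in\mathcal B\}.$$

The noise is *discrete* if there is an independent family $(U_i)_{i\in I}$ such that, for every $a$, some $J\subseteq I$ satisfies $\mathcal F_a=\sigma(U_J)$ and $\mathcal F_{\bar a}=\sigma(U_{\overline J})$. The laws of the $U_i$ are arbitrary.

An independent family that generates $\mathcal A$ gives a noise over the powerset of $I$, and $\triangle^\times$ is then the model of [1]. A process on $[0,1]$ whose independent increments generate $\mathcal A$ gives a noise over the finite unions of intervals $(s,t]$. Its model consists of the equivalent measures under which the increments remain independent.

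# 4 The fundamental theorem for saturated constraints

**In this section**, $U=(U_i)_{i\in I}$ is any family with $\sigma(U)=\mathcal A$, and $\mathfrak C$ is a set of pairs $(K,K')$ with $K\cup K'=I$. We put

$$\triangle=\{P\sim\mathbb P:\ U_K\perp\!\!\!\perp_P U_{K'}\mid U_{K\cap K'}\text{ for all }(K,K')\in\mathfrak C\}$$

and assume $\mathbb P\in\triangle$. Such constraints are called *saturated*, because each involves all the variables.

**Lemma 4.1**: Let $P\in\triangle$. After normalization, the following measures belong to $\triangle$.

1. $(1+h)\cdot P$, for every bounded $\sigma(U_i)$-measurable $h\ge0$.
2. $\varphi^s\cdot P$, whenever $\varphi\cdot P\in\triangle$ and $0\le s\le1$.

*Proof*: By Lemma A.1, a positive density preserves the constraint $(K,K')$ exactly when it is the product of a $\sigma(U_K)$-measurable and a $\sigma(U_{K'})$-measurable positive function. This holds for $1+h$ because $i\in K\cup K'$. It also passes from $\varphi$ to $\varphi^s$. □

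Fix $Z$. For bounded $f,g$, let $\operatorname{Cov}_P(f,g)$ be their conditional covariance given $Z$ under $P$. For $C\in\sigma(Z)$, write $f\perp_C g$ if it vanishes almost surely on $C$ for every $P\in\triangle$. Let $\mathcal U_i$ be the set of bounded nonnegative $\sigma(U_i)$-measurable functions.

**Lemma 4.2**: Let $f\perp_Cg$ and $h,h'\in\mathcal U_i$.

1. If $f\perp_Ch$, then $f\perp_Cgh$.
2. For all $P,P'\in\triangle$, we have $\operatorname{Cov}_P(f,h)\operatorname{Cov}_{P'}(g,h')=0$ almost surely on $C$.

*Proof*: Fix $P\in\triangle$ and write $[u]=E_P(u|Z)$. By Lemma 4.1.1 and Bayes' formula, on $C$ we have

$$([fg]+\lambda[fgh])(1+\lambda[h])=([f]+\lambda[fh])([g]+\lambda[gh])$$

for $\lambda=0,1,2$. Comparing coefficients gives $[fg]=[f][g]$ and

$$[fgh]=[f][gh]+[g][fh]-[f][g][h],\qquad [fgh][h]=[fh][gh].$$

The first identity says

$$\operatorname{Cov}_P(f,gh)=[g]\operatorname{Cov}_P(f,h),\tag{4}$$

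which proves 1. The two identities together give

$$\operatorname{Cov}_P(f,h)\operatorname{Cov}_P(g,h)=[fh][gh]-[h][fgh]=0.\tag{5}$$

Apply (5) to $h+\lambda h'$ for $\lambda=0,1,2$. If a product of two affine functions vanishes at three points, one of them is zero. This proves 2 for $P'=P$.

In general, write $P'=\varphi\cdot P$, and let $P_s\in\triangle$ be the normalization of $\varphi^s\cdot P$. Let $\kappa_\omega$ be a regular conditional distribution of $P$ given $Z$, and choose Borel versions of all functions. For bounded $u$, a version of $E_{P_s}(u|Z)$ is

$$\int u\varphi^s\,d\kappa_\omega\Big/\int\varphi^s\,d\kappa_\omega.$$

We have $|\varphi^s|\le1+\varphi$ for $0\le\operatorname{Re}s\le1$. So for almost every $\omega$, this expression is continuous in $s\in[0,1]$ and analytic on $(0,1)$. The same then holds for $\operatorname{Cov}_{P_s}(f,h)$ and $\operatorname{Cov}_{P_s}(g,h')$.

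For almost every $\omega\in C$, the product of these two functions vanishes at all rational $s$. Hence one of them vanishes on all of $[0,1]$, which proves 2. □

**Theorem 4.3** (fundamental theorem): In the model $\triangle$, the history exists and satisfies (1) and (2). The event $\{i\in\mathcal H(X|Z)\}$ is the essential union of the events $\{\operatorname{Cov}_P(f,h)\ne0\}$, taken over $P\in\triangle$, bounded $\sigma(X)$-measurable $f$, and $h\in\mathcal U_i$.

*Proof*: Define $J=J_X$ by these essential unions. Below, $f$ ranges over the bounded $\sigma(X)$-measurable functions. An essential union is attained by a countable subfamily, so Lemma 4.2.2 gives, for bounded $g$,

$$g\perp X\mid Z\quad\Rightarrow\quad g\perp_{\{i\in J\}}h\ \text{ for all }i\in I,\ h\in\mathcal U_i.\tag{6}$$

*Generation.* Let $h_j\in\mathcal U_{i_j}$ for $j\le n$, and let $C=\{i_1,\dots,i_n\notin J\}$. By definition, $f\perp_Ch_j$ for each $j$. Starting from $f\perp_C1$, Lemma 4.2.1 gives $f\perp_Ch_1\cdots h_n$. When the $h_j$ are indicators, the products $1_Ch_1\cdots h_n$ are the indicators of a $\cap$-stable generator of $\sigma(U_{\overline J})$. Therefore

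$$X\perp U_{\overline J}\mid Z.\tag{7}$$

Now let $g$ be bounded and $\sigma(U_{\overline J})$-measurable, and let $C'=\{i_1,\dots,i_n\in J\}$. By (7) and (6), we have $g\perp_{C'}f$ and $g\perp_{C'}h_j$ for each $j$. Lemma 4.2.1 gives $g\perp_{C'}fh_1\cdots h_n$. As before, it follows that

$$U_{\overline J}\perp(X,U_J)\mid Z.$$

Since $\sigma(U_J,U_{\overline J})=\mathcal A$, we obtain $f=\mathbb E(f|U_J,U_{\overline J},Z)=\mathbb E(f|U_J,Z)$. So $J$ generates $X$ given $Z$.

*Minimality.* If $K$ generates $X$ given $Z$, then $X\perp U_{\overline K}\mid Z$. Hence $f\perp_{\{i\notin K\}}h$ for all $h\in\mathcal U_i$, and so $J\subseteq K$ almost surely.

*Property (1).* If $X\perp Y\mid Z$, then $J_X$ and $J_Y$ are disjoint by (6). If they are disjoint, then $\sigma(Y)\subseteq\sigma(U_{J_Y},Z)\subseteq\sigma(U_{\overline{J_X}},Z)$, and (7) applies.

*Property (2).* The inclusion $J_X\cup J_Y\subseteq J_{(X,Y)}$ follows from the definition. For the converse, let $C=\{i\notin J_X\cup J_Y\}$, $h\in\mathcal U_i$ and $V=1_Ch$. By (7), $V\perp X\mid Z$ and $V\perp Y\mid Z$. By (1), both $X$ and $Y$ are $\sigma(U_{\overline{J_V}},Z)$-measurable. So $V\perp(X,Y)\mid Z$ by (7) applied to $V$. As $h$ was arbitrary, $i\notin J_{(X,Y)}$ almost surely on $C$. □

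*Proof of Theorem 1.4*: Take $U=M$ and the constraints $(I\cap(-\infty,t],\,I\cap[t,\infty))$, $t\in I$. □

**Example 4.4**: Regard a Brownian motion on $[0,1]$ as a Markov process, and let $0<s<t$. Then $\mathcal H(B_s|B_t)=(0,t)$. Indeed, given $B_t$, the variable $B_s$ is correlated with $B_r$ for $0<r<t$ under $\mathbb P$. For all other $r$ the two are conditionally independent under every law in the model.

# 5 A counterexample for Poisson counts

The example rests on a coincidence. Color points independently, red with probability $p$ and blue otherwise. Among $n$ points, both colors appear with probability

$$1-p^n-(1-p)^n=np(1-p)\qquad\text{for }n=2\text{ and }n=3.\tag{8}$$

**Proposition 5.1**: Suppose that $N_1,\dots,N_5$ are independent Poisson variables with positive means under every measure of a model. Then composition fails for some binary functions $X,Y,W,Z$ of them.

*Proof*: Put $N_-=N_1+N_2+N_3$ and $N_+=N_4+N_5$. Define the events

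$$\begin{aligned}
C&=\{(N_-,N_+)\in\{(2,3),(3,2)\}\},\\
A&=\{N_1,\ N_2+N_3,\ N_4,\ N_5\ \text{are all positive}\},\\
A'&=\{N_1+N_2,\ N_3,\ N_4,\ N_5\ \text{are all positive}\}.
\end{aligned}$$

Fix $P$ in the model. Given the two totals, $(N_1,N_2,N_3)$ and $(N_4,N_5)$ are independent multinomial vectors. Let their cell probabilities be $(p_1,p_2,p_3)$ and $(q,1-q)$, and put $c=6q(1-q)$. The conditional probabilities are as follows.

| $(N_-,N_+)$ | $A$ | $A'$ | $A\cap A'$ |
|---|---|---|---|
| $(2,3)$ | $c\,p_1(1-p_1)$ | $c\,p_3(1-p_3)$ | $c\,p_1p_3$ |
| $(3,2)$ | $c\,p_1(1-p_1)$ | $c\,p_3(1-p_3)$ | $c\,p_1p_3(1+p_2)$ |

The entries for $A$ and $A'$ follow from (8). The event $A\cap A'$ says that $N_1,N_3,N_4,N_5$ are positive. Two points occupy both cells 1 and 3 with probability $2p_1p_3$. Three points do so with probability

$$3p_1p_3(p_1+p_3)+6p_1p_2p_3=3p_1p_3(1+p_2).$$

This gives the last column.

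Let $Z=1_C$, $X=1_{C\cap\{N_-=3\}}$, $Y=1_{C\cap A}$ and $W=1_{C\cap A'}$. All four vanish outside $C$. The table shows that $X\perp Y\mid Z$ and $X\perp W\mid Z$. Since $p_2>0$, it also shows that $X\not\perp(Y,W)\mid Z$. □

# 6 All patterns for Gaussian vectors

We first realize every pattern in an exponential family on a finite set. We then realize every such family by the conditional laws of a Gaussian vector with unknown mean.

## 6.1 Patterns

**Definition 6.1** (pattern, [5]): A set $\mathcal R$ of pairs of disjoint subsets of $\{1,\dots,k\}$ is a *pattern* if, for all pairwise disjoint $J,K,K'$:

1. $(J,\emptyset)\in\mathcal R$.
2. $(J,K)\in\mathcal R$ implies $(K,J)\in\mathcal R$.
3. $(J,K\cup K')\in\mathcal R$ implies $(J,K)\in\mathcal R$.
4. $(J,K),(J\cup K,K')\in\mathcal R$ imply $(J,K\cup K')\in\mathcal R$.

A set $F$ with $|F|\ge2$ is *connected* if no partition of $F$ into two nonempty parts belongs to $\mathcal R$.

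**Lemma 6.2** ([5, 6]): Let $\mathcal R$ be a pattern and let $J,K$ be disjoint. Then $(J,K)\notin\mathcal R$ if and only if some connected $F\subseteq J\cup K$ meets both $J$ and $K$.

*Proof*: '$\Leftarrow$' follows from axioms 2 and 3.

'$\Rightarrow$': Shrink $(J,K)$ to a minimal pair outside $\mathcal R$. Both sets are then nonempty. Suppose that $J\cup K$ has a partition $(F_1,F_2)\in\mathcal R$ into nonempty parts. Put $J_i=J\cap F_i$ and $K_i=K\cap F_i$, where we may assume $J_1\ne\emptyset$.

By minimality, $(J_1,K_1)$ and $(K,J_2)$ belong to $\mathcal R$. Axiom 4, applied to $(J_1,K_1)$ and $(F_1,F_2)$, gives $(J_1,K\cup J_2)\in\mathcal R$. Applied to $(K,J_2)$ and $(K\cup J_2,J_1)$, it gives $(K,J)\in\mathcal R$, a contradiction. So $J\cup K$ is connected. □

## 6.2 Parity in an exponential family

Let $S\subset\mathbb Z^d$ be finite and let $w:S\to(0,\infty)$. These define the exponential family

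$$\mu_t(s)\propto w_s\,t^s,\qquad t\in(0,\infty)^d.$$

An event corresponds to the Laurent polynomial formed by its terms $w_st^s$. Conversely, Laurent polynomials with nonnegative coefficients and *no common monomials* describe a partition in such a family. The difficulty in the next lemma is this last condition.

For $x\in\{0,1\}^k$, write $|x|=\sum_l x_l$.

**Lemma 6.3** (parity): For every $k\ge2$ there are $S$, $w$ and a map $\xi:S\to\{0,1\}^k$ with the following property. Under every $\mu_t$, any $k-1$ of the coordinates $\xi_1,\dots,\xi_k$ are mutually independent, but all $k$ are not.

*Proof*: Introduce variables $t_{l,b,y,c}$, where $l\le k$, $b\in\{0,1\}$, $y\in\{0,1\}^k$ and $c\in\{1,2\}$. We say that $y$ *owns* this variable. Put

$$a_{l,b}=\sum_{y,c}t_{l,b,y,c},\qquad a_x=\prod_{l=1}^ka_{l,x_l}\quad(x\in\{0,1\}^k).$$

Let $\mathcal M_x$ be the set of monomials of $a_x$. Each has coefficient 1, and the sets $\mathcal M_x$ are disjoint. Let $\mathcal M$ be their union.

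For each $y$, put $e_y=\prod_lt_{l,y_l,y,1}\in\mathcal M_y$. For $m\in\mathcal M_x$, choose $\pi_y(m)\in\mathcal M_x$ such that all its variables are owned by $y$ and none of them occurs in $m$. The index $c$ makes this possible. Define

$$q_{y,x}=\begin{cases}\displaystyle\sum_{m\in\mathcal M_x\setminus\{e_y\}}\frac m{e_y}&\text{if }|y|\text{ is odd},\\[3ex]\displaystyle\sum_{m\in\mathcal M\setminus\{e_y\}}\ \sum_{n\in\mathcal M_x\setminus\{\pi_y(m)\}}\frac{m\,n}{e_y\,\pi_y(m)}&\text{if }|y|\text{ is even}.\end{cases}$$

These Laurent polynomials have nonnegative coefficients.

*Step 1: a monomial of $q_{y,x}$ determines $y$ and $x$.* The monomial has total degree 0. Since $m\ne e_y$, some variable of $m$ does not occur in $e_y$, and it does not occur in $\pi_y(m)$ either. So the monomial has a positive exponent, and hence also a negative one. Every variable with a negative exponent is owned by $y$, which determines $y$. The total degree in the variables $t_{l,1,\cdot,\cdot}$ equals $x_l-y_l$, which determines $x$.

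*Step 2: we compute $q_{y,x}$.* For odd $|y|$, we have $q_{y,x}=a_x/e_y-1_{x=y}$. For even $|y|$, the sum of the admissible $n$ is $a_x-1_{m\in\mathcal M_x}\pi_y(m)$. Therefore

$$\begin{aligned}q_{y,x}&=a_x\sum_{m\in\mathcal M\setminus\{e_y\}}\frac m{e_y\pi_y(m)}-\sum_{m\in\mathcal M_x\setminus\{e_y\}}\frac m{e_y}\\&=a_x\Big(\sum_{m\in\mathcal M\setminus\{e_y\}}\frac m{e_y\pi_y(m)}-\frac1{e_y}\Big)+1_{x=y}.\end{aligned}$$

In both cases $q_{y,x}=r_ya_x+(-1)^{|y|}1_{x=y}$, where $r_y$ does not depend on $x$. With $r=\sum_yr_y$, we get

$$p_x:=\sum_yq_{y,x}=r\,a_x+(-1)^{|x|}.\tag{9}$$

*Step 3: the family.* By Step 1, the $p_x$ have no common monomials. Let $S$ and $w$ be the exponents and coefficients of $p=\sum_xp_x$, and let $\xi=x$ on the exponents of $p_x$. By (9), $p=r\prod_l(a_{l,0}+a_{l,1})$, and

$$\mu_t(\xi=x)=\prod_{l=1}^k\frac{a_{l,x_l}(t)}{a_{l,0}(t)+a_{l,1}(t)}+\frac{(-1)^{|x|}}{p(t)}.$$

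The last term is nonzero, and it cancels when we sum over any one coordinate. □

**Corollary 6.4**: For every pattern $\mathcal R$ there are a finite set $S\subset\mathbb Z$, positive weights $w$ and functions $\eta_1,\dots,\eta_k$ on $S$ with the following property. For every $\tau>0$ and all disjoint $J,K$, the vectors $\eta_J$ and $\eta_K$ are independent under $\mu_\tau$ if and only if $(J,K)\in\mathcal R$.

*Proof*: For each connected $F$, take the family of Lemma 6.3 with coordinates $(\xi^F_l)_{l\in F}$. Form the product of these families, using disjoint sets of variables, and put $\eta_l=(\xi^F_l)_{F\ni l}$.

Different $F$ are independent. So $\eta_J$ and $\eta_K$ are independent exactly when $\xi^F_{J\cap F}$ and $\xi^F_{K\cap F}$ are independent for all $F$. By Lemma 6.3, this fails for a given $F$ exactly when $F\subseteq J\cup K$ and $F$ meets both sets. Now apply Lemma 6.2.

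Finally, substitute $t_j=\tau^{n_j}$, with integers $n_j$ that keep the finitely many monomials distinct. This gives a family on a subset of $\mathbb Z$. □

## 6.3 Exponential families as conditional laws

Conditioning a Gaussian vector on finitely many collinear points gives an exponential family. We choose the lines so that the Jacobian cancels the Gaussian weights and replaces them by prescribed ones.

**Lemma 6.5**: Let $S\subset\mathbb Z$ have $n$ elements, with positive weights $w$. There are a nonempty open set $O\subset\mathbb R^n$ and Borel maps $v:O\to S$ and $\zeta:O\to\mathbb R^n$ with the following property. For every $\theta\in\mathbb R^n$ and $G\sim N(\theta,\mathrm{Id})$, the conditional law of $v(G)$, given $G\in O$ and $\zeta(G)=z$, is $\mu_\tau$ for some $\tau=\tau(z,\theta)>0$.

*Proof*: Write $S=\{s_1<\dots<s_n\}$. Let $\rho$ be the polynomial of degree at most $n-1$ with

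$$\rho(s_j)=(-1)^jw_{s_j}e^{s_j^2/2}.$$

It has a root $c_j\in(s_j,s_{j+1})$ for each $j<n$. So $\rho(s)=\gamma\prod_{j<n}(s-c_j)$ with $\gamma\ne0$.

For $z$ in a small open cube $D$ around $0\in\mathbb R^n$, put

$$\begin{aligned}\alpha(z)&=(-c_1z_1,\dots,-c_{n-1}z_{n-1},\ z_n),\\ \beta(z)&=\Big(z_1,\dots,z_{n-1},\ \sqrt{1-z_1^2-\dots-z_{n-1}^2}\Big),\end{aligned}$$

and let $g_s=\alpha+s\beta$ for $s\in S$. Each $g_s$ is smooth and injective. Its derivative is triangular with diagonal $(s-c_1,\dots,s-c_{n-1},1)$, so

$$|\det Dg_s|=|\gamma|^{-1}w_se^{s^2/2}.$$

Since $g_s(0)=(0,\dots,0,s)$, the open sets $g_s(D)$ are disjoint if $D$ is small enough. Let $O$ be their union, and define $v(g_s(z))=s$ and $\zeta(g_s(z))=z$.

On $\{G\in O\}$, the pair $(v(G),\zeta(G))$ has a density proportional to

$$w_se^{s^2/2}\exp\big(-\tfrac12|\alpha(z)+s\beta(z)-\theta|^2\big)=e^{-|\alpha(z)-\theta|^2/2}\;w_s\,e^{s\langle\beta(z),\,\theta-\alpha(z)\rangle},$$

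where we used $|\beta(z)|=1$. Take $\tau=\exp\langle\beta(z),\theta-\alpha(z)\rangle$. □

**Proposition 6.6**: Suppose that for every $n$ there is a random vector $G$ whose law under each $P$ of a model is $N(\theta_P,\mathrm{Id}_n)$ for some $\theta_P$. Then every pattern has the form $\{(J,K):X_J\perp X_K\mid Z\}$, where the $X_l$ are finite-valued and all variables are functions of one such vector.

*Proof*: Apply Lemma 6.5 to the family of Corollary 6.4. On $\{G\in O\}$, put $Z=\zeta(G)$ and $X_l=\eta_l(v(G))$. Outside this event, give $Z$ one new value and make the $X_l$ constant. The event $\{G\in O\}$ has positive probability, and on it every conditional law has exactly the given pattern. □

# 7 Processes with independent increments

**Proposition 7.1**: Let $\triangle$ be a model. Let $L=(L_t)_{t\in[0,1]}$ be a real process with $L_0=0$ that is continuous in probability and not deterministic. Suppose that $L$ has independent increments under every $P\in\triangle$. Then composition fails. If $L$ has continuous paths, the hypothesis of Proposition 6.6 holds with vectors of rescaled increments.

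*Proof*: By Theorem A.3, we may choose a càdlàg version of $L$. By equivalence, it serves for all $P\in\triangle$.

Suppose first that $L$ jumps with positive probability. For some $\varepsilon>0$, the times of jumps of absolute size greater than $\varepsilon$ form a Poisson process with finite, nonzero, atomless intensity under $\mathbb P$. Choose five disjoint intervals of positive intensity. Theorem A.3 applies under every $P\in\triangle$, so the five counts are always independent Poisson variables. Their means are positive by equivalence. Now Proposition 5.1 applies.

Otherwise $L$ has continuous paths. Then it is Gaussian under each $P\in\triangle$, with a continuous variance function $v_P$. We show that $v_P$ does not depend on $P$.

Fix $P,Q\in\triangle$ and $t>0$, and subtract the $P$-mean from $L$. Let $\Delta_N\in\mathbb R^N$ be the vector of increments over the uniform partition of $[0,t]$. Under $P$, the variable $|\Delta_N|^2$ has mean $v_P(t)$, and its variance tends to 0 because $v_P$ is continuous. So $|\Delta_N|^2\to v_P(t)$ in probability, under $P$ and hence under $Q$.

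Write $\Delta_N=\eta_N+b_N$, where $b_N=E_Q\Delta_N$. Let $u_N$ be a unit vector of which $b_N$ is a multiple. Then

$$|\Delta_N|^2\ge|\eta_N|^2-\langle\eta_N,u_N\rangle^2.$$

Under $Q$, the first term on the right tends to $v_Q(t)$ in probability. The expectation of the second is at most the largest increment of $v_Q$, which tends to 0. Thus $v_P(t)\ge v_Q(t)$, and equality follows by symmetry.

The common variance function $v$ is continuous and $v(1)>0$. Divide $[0,1]$ into $n$ intervals on which $v$ increases equally. The rescaled increments have law $N(\theta_P,\mathrm{Id}_n)$ under each $P$, as required.

Finally, apply Proposition 6.6 to the pattern of three variables that are pairwise but not mutually independent. This violates composition. □

*Proof of Theorem 1.3*: Conditional independence given a fixed $Z$ satisfies the axioms of Definition 6.1 under each measure. Hence structural independence does too. The converse follows from Propositions 7.1 and 6.6. □

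# 8 The classification of noises

**In Sections 8.1–8.3**, we fix a noise with countable $\mathcal B$. By Stone duality, we may identify $\mathcal B$ with the clopen subsets of a compact, nowhere dense set $T\subset(0,1)$.

## 8.1 Germs and densities

For $x\in T$ and $a\in\mathcal B$, put

$$\mathcal G_x=\bigcap_{b\ni x}\mathcal F_b,\qquad \mathcal D_a=\bigvee_{x\in a}\mathcal G_x\subseteq\mathcal F_a,\qquad\mathcal D=\mathcal D_T.$$

The *germ* $\mathcal G_x$ is the randomness located at the point $x$.

Call a positive random variable *multiplicative* if, for every $a$, it is the product of a positive $\mathcal F_a$-measurable and a positive $\mathcal F_{\bar a}$-measurable variable. Let $\Phi$ be the set of densities $dP/d\mathbb P$ with $P\in\triangle^\times$. By Lemma A.1, $\Phi$ consists of the multiplicative variables with mean 1. Writing $\varphi_a=\mathbb E(\varphi|\mathcal F_a)$, the same lemma gives

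$$\varphi_{a\cup b}=\varphi_a\varphi_b\qquad(\varphi\in\Phi,\ a\cap b=\emptyset).\tag{10}$$

Let $\mathcal S=\sigma(\Phi)$ and $\mathcal S_a=\mathcal S\cap\mathcal F_a$.

**Lemma 8.1**: We have $\mathcal D\subseteq\mathcal S$, and $\mathcal S=\mathcal S_a\vee\mathcal S_{\bar a}$ for every $a$.

*Proof*: If $A\in\mathcal G_x$, then for every $a$ the event $A$ lies in $\mathcal F_a$ or in $\mathcal F_{\bar a}$. So $1+1_A$ is multiplicative, and $A\in\mathcal S$.

If $\varphi\in\Phi$, then $\varphi_a=\varphi_{a\cap b}\varphi_{a\setminus b}$ for every $b$. So $\varphi_a\in\Phi$, and $\varphi_a$ is $\mathcal S_a$-measurable. The second claim now follows from $\varphi=\varphi_a\varphi_{\bar a}$. □

We show that composition fails if either inclusion in $\mathcal D\subseteq\mathcal S\subseteq\mathcal A$ is strict.

## 8.2 Densities that the germs do not determine

**Lemma 8.2**: If $\mathcal D\ne\mathcal S$, then composition fails.

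*Proof*: Choose $\varphi\in\Phi$ that is not $\mathcal D$-measurable, and put $\psi=\varphi/\mathbb E(\varphi|\mathcal D)$. By Lemma A.2,

$$\mathbb E(\varphi|\mathcal D)=\mathbb E(\varphi_a|\mathcal D_a)\,\mathbb E(\varphi_{\bar a}|\mathcal D_{\bar a})$$

for every $a$. Hence $\psi$ is a nonconstant element of $\Phi$ with $\mathbb E(\psi|\mathcal D)=1$.

Let $a$ decrease along a neighborhood base of $x\in T$. By reverse martingale convergence, $\psi_a\to\mathbb E(\psi|\mathcal G_x)=1$ in $L^1$. So for each $\varepsilon>0$, the clopen sets $a$ with $\|\psi_a-1\|_1<\varepsilon$ cover $T$. By Jensen's inequality, $\|\psi_a-1\|_1$ is monotone in $a$. Taking a Lebesgue number of the cover gives

$$\sup\{\|\psi_a-1\|_1:\operatorname{diam}a\le\delta\}\to0\qquad(\delta\to0).\tag{11}$$

For $t\in[0,1]\setminus T$, the set $T\cap[0,t]$ is clopen. Put $L_t=\log\psi_{T\cap[0,t]}$. For two such points $s<t$, (10) gives

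$$L_t-L_s=\log\psi_{T\cap(s,t)}.$$

This increment is $\mathcal F_{T\cap(s,t)}$-measurable. So $L$ has independent increments under every $P\in\triangle^\times$.

By (11), $L$ is uniformly continuous in probability on the dense set $[0,1]\setminus T$. It therefore extends to a process on $[0,1]$ that is continuous in probability. Independence passes to limits in probability, so the increments remain independent under every $P\in\triangle^\times$. Finally, $L_0=0$, and $L_1=\log\psi$ is not constant. Proposition 7.1 applies. □

## 8.3 Randomness that the densities do not determine

**Lemma 8.3**: If $\mathcal S\ne\mathcal A$, then composition fails.

*Proof*: It suffices to find disjoint non-null events $E_1,\dots,E_4$ with

$$\mathbb P(E_1|\mathcal S)=\mathbb P(E_2|\mathcal S),\qquad\mathbb P(E_3|\mathcal S)=\mathbb P(E_4|\mathcal S).\tag{12}$$

Indeed, all densities are $\mathcal S$-measurable, so then $P(E_1)=P(E_2)$ and $P(E_3)=P(E_4)$ for every $P\in\triangle^\times$. Let $Z$ be the indicator of the union of the four events, and put

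$$X=1_{E_1\cup E_2},\qquad Y=1_{E_1\cup E_3},\qquad W=1_{E_1\cup E_4}.$$

Given $Z=1$ and either value of $X$, each of $Y$ and $W$ is a fair coin. So $X\perp Y\mid Z$ and $X\perp W\mid Z$. But on $\{Z=1\}$, the nonconstant variable $X$ equals $1_{Y=W}$.

To find the events, we may assume that $\Omega$ is a Borel subset of $\mathbb R$. Let $\kappa_\omega$ be a regular conditional distribution of $\mathbb P$ given $\mathcal S$, and put

$$m(\omega)=\kappa_\omega(\{\omega\}).$$

*Case 1: $N=\{m=0\}$ is not null.* For almost every $\omega$, the restriction of $\kappa_\omega$ to $N$ is the atomless part of $\kappa_\omega$. Cut it at its quartiles, that is, put

$$E_j=\Big\{\omega\in N:\ \frac{j-1}4<\frac{\kappa_\omega(N\cap(-\infty,\omega])}{\kappa_\omega(N)}\le\frac j4\Big\}.$$

Then $\mathbb P(E_j|\mathcal S)=\frac14\mathbb P(N|\mathcal S)$, which gives (12).

*Case 2: $m>0$ almost surely.* We first show that $m$ is multiplicative. Fix $a$, and let the real variables $\xi$ and $\xi'$ generate $\mathcal F_a$ and $\mathcal F_{\bar a}$. The pair $(\xi,\xi')$ generates $\mathcal A$, so it is injective on a set of full measure. Hence $m$ is almost surely the mass that the conditional law of $(\xi,\xi')$ given $\mathcal S$ assigns to the observed value.

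By Lemmas 8.1 and A.2, this conditional law is the product of the law of $\xi$ given $\mathcal S_a$ and the law of $\xi'$ given $\mathcal S_{\bar a}$. So $m$ factors as required.

It follows that $m/\mathbb Em\in\Phi$, so $m$ is $\mathcal S$-measurable. Thus, almost surely, $\kappa_\omega$ is uniform on $1/m(\omega)$ points. Since $\mathcal S\ne\mathcal A$, the event $C=\{m<1\}\in\mathcal S$ is not null.

Let $E$ consist of those $\omega\in C$ that are the smallest atom of $\kappa_\omega$, and $E'$ of those that are the largest. These events are disjoint up to a nullset, and both have conditional probability $m1_C$. If $C$ splits into two non-null events $C_1,C_2\in\mathcal S$, then

$$E\cap C_1,\quad E'\cap C_1,\quad E\cap C_2,\quad E'\cap C_2$$

satisfy (12).

It remains to exclude that $C$ is an atom of $\mathcal S$. In that case $\mathbb P(\cdot|C)$ is uniform on at least two points. So there are two points $\omega\ne\omega'$ of positive probability that no event of $\mathcal S$ separates.

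The events that do not separate these points form a $\sigma$-algebra containing the nullsets. Hence, whenever $\mathcal F_{a\cup b}$ separates them, so does $\mathcal F_a$ or $\mathcal F_b$. Starting from $T$, we find decreasing clopen sets $a_n$ with diameters tending to 0, and events $A_n\in\mathcal F_{a_n}$ that contain $\omega$ but not $\omega'$. Let $x$ be the common point of the $a_n$. Then $\limsup A_n$ lies in $\mathcal G_x\subseteq\mathcal S$ and separates $\omega$ from $\omega'$, a contradiction. □

## 8.4 The classification theorem

*Proof of Theorem 1.2*: '3 $\Rightarrow$ 1': The model of a discrete noise is defined by saturated constraints of the form $(J,\overline J)$. So Theorem 4.3 provides a history map.

'1 $\Rightarrow$ 2' is Lemma 3.3.

'2 $\Rightarrow$ 3': Suppose first that $\mathcal B$ is countable. By Lemmas 8.2 and 8.3, $\mathcal D=\mathcal A$. For $x\in T$, choose a variable $U_x$ that generates $\mathcal G_x$. Finitely many distinct points have disjoint clopen neighborhoods, so $U=(U_x)_{x\in T}$ is independent under every $P\in\triangle^\times$.

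Since $\mathcal D_a\vee\mathcal D_{\bar a}=\mathcal A$, Lemma A.2 gives $\mathcal F_a=\mathcal D_a=\sigma(U_x:x\in a)$. So the noise is discrete. Moreover, $\triangle^\times$ is exactly the set of equivalent measures under which $U$ is independent.

Now let $\mathcal B$ be arbitrary. The measures equivalent to $\mathbb P$ form a separable metric space under total variation, and each condition $\mathcal F_a\perp\!\!\!\perp_P\mathcal F_{\bar a}$ defines a closed subset. By the Lindelöf property, countably many of these conditions already define $\triangle^\times$. So some countable subalgebra of $\mathcal B$ has the same model.

By the countable case, $\triangle^\times$ is the model of an independent family $U$ that generates $\mathcal A$. For any $a\in\mathcal B$, the $\sigma$-algebras $\mathcal F_a$ and $\mathcal F_{\bar a}$ are structurally independent in this model. Theorem 4.3, with constant $Z$, gives a deterministic set $J$ with $\mathcal F_a\subseteq\sigma(U_J)$ and $\mathcal F_{\bar a}\subseteq\sigma(U_{\overline J})$. Both inclusions are equalities by Lemma A.2. □

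# 9 Further work

## 9.1 Patterns for Poisson noise

For the Poisson process we have proved that composition fails, but not that every pattern occurs. Lemma 6.3 needs freely chosen weights, whereas Poisson counts come with factorial weights. We do not know whether pairwise structural independence implies mutual independence in this case.

## 9.2 The conditioning variable

Our Brownian and Poisson counterexamples use a nonconstant $Z$, and make no claim about unconditional structural independence. The Poisson example conditions on a single event, while the Gaussian examples condition on a continuous variable. We do not know whether a finite-valued $Z$ suffices for Brownian motion.

# A Standard facts

On a standard probability space, every sub-$\sigma$-algebra is generated by one real variable and the nullsets. Regular conditional distributions $\kappa_\omega$ exist. For almost every $\omega$, they satisfy $\kappa_{\omega'}=\kappa_\omega$ for $\kappa_\omega$-almost every $\omega'$.

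**Lemma A.1** (change of measure): Let $\mathcal C\subseteq\mathcal G\cap\mathcal G'$ and $\mathcal G\perp\!\!\!\perp_P\mathcal G'\mid\mathcal C$. Let $Q=\varphi\cdot P$ be a probability measure with $\varphi>0$, and write $\varphi_{\mathcal G}=E_P(\varphi|\mathcal G)$.

1. If $\mathcal G\perp\!\!\!\perp_Q\mathcal G'\mid\mathcal C$, then $\varphi_{\mathcal G\vee\mathcal G'}=\varphi_{\mathcal G}\varphi_{\mathcal G'}/\varphi_{\mathcal C}$.
2. If $\varphi=gg'$, where $g,g'$ are positive and measurable for $\mathcal G,\mathcal G'$ respectively, then $\mathcal G\perp\!\!\!\perp_Q\mathcal G'\mid\mathcal C$.

*Proof*: Let $A\in\mathcal G$ and $A'\in\mathcal G'$. In case 1, Bayes' formula gives

$$Q(A\cap A')=E_P\big(\varphi_{\mathcal C}\,Q(A|\mathcal C)\,Q(A'|\mathcal C)\big)=E_P\big(1_{A\cap A'}\,\varphi_{\mathcal G}\varphi_{\mathcal G'}/\varphi_{\mathcal C}\big),$$

and the events $A\cap A'$ form a $\cap$-stable generator of $\mathcal G\vee\mathcal G'$. In case 2, it gives

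$$Q(A\cap A'|\mathcal C)=\frac{E_P(g1_A|\mathcal C)}{E_P(g|\mathcal C)}\cdot\frac{E_P(g'1_{A'}|\mathcal C)}{E_P(g'|\mathcal C)}.$$

The denominators are finite, since they are positive and their product is $\varphi_{\mathcal C}$. □

**Lemma A.2** (product rule): Let $\mathcal G,\mathcal G'$ be independent, and let $\mathcal E\subseteq\mathcal G$ and $\mathcal E'\subseteq\mathcal G'$. For nonnegative $f,f'$ that are measurable for $\mathcal G,\mathcal G'$ respectively,

$$\mathbb E(ff'|\mathcal E\vee\mathcal E')=\mathbb E(f|\mathcal E)\,\mathbb E(f'|\mathcal E').$$

In particular, if $\mathcal E\vee\mathcal E'=\mathcal A$, then $\mathcal E=\mathcal G$ and $\mathcal E'=\mathcal G'$.

*Proof*: Integrate both sides over $E\cap E'$, with $E\in\mathcal E$ and $E'\in\mathcal E'$. For the last claim, take $f'=1$ or $f=1$. □

**Theorem A.3** (Lévy, Itô; see [11, Chapters 12, 13 and 15]): Let $L$ be a real process on $[0,1]$ with $L_0=0$ that has independent increments and is continuous in probability. Then $L$ has a càdlàg version. For every $\varepsilon>0$, the times of its jumps of absolute size greater than $\varepsilon$ form a Poisson process with finite atomless intensity. If this version is almost surely continuous, then $L$ is Gaussian, with continuous mean and variance functions.
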